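\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widehat}
\newcommand{\gold}{\mathrm{gold}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\title{Label Once: The Exact Asymptotic Price of Redundancy\\ in Learning Gaussian Halfspaces from Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed annotation budget can buy one noisy label for each of many examples, or several labels for each of a few. These choices differ by small constant factors, so bounds that hold up to constants cannot decide between them. We compare their Bayes-optimal test errors directly, for homogeneous linear classifiers with Gaussian features. Workers have unknown confusion matrices drawn from a known population that is better than chance on average. We prove that when the average workload grows, $(1+\delta)N$ single labels achieve the error of any non-adaptive design with $N$ labels, up to an additive $o(1)$, provided no example or worker takes a constant share of the budget. This holds for every $\delta>0$, every dimension and every prior on the classifier, with no further condition on worker quality. Against $r$-fold redundancy a fraction $c_r<1$ of the budget suffices, and we determine the best $c_r$. For symmetric workers, single labels also match every bounded rule that relabels an example according to its earlier answers. With bounded workloads redundancy can win. For the uniform prior, small budgets per dimension and symmetric workers no worse than chance, the critical mean accuracy is exactly $5/6$. For the uniform prior we also give an efficient algorithm that approaches the optimal error from singly-labeled data. These last two results assume that some workers make both kinds of mistake.
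\end{abstract}

\section{Introduction}

Training sets are often labeled by crowd workers of uneven and unknown skill. The usual defense is to show each example to three or five of them. This makes the labels cleaner and exposes careless workers, but it divides the number of training examples by three or five.

\citet{khetan} argued that this expense is often unnecessary. Their Model Bootstrapped EM (MBEM) algorithm grades workers against the model being trained, so it needs only one label per example. They proved an upper bound on its excess risk. For identical symmetric workers with accuracy at least $0.825$ and a large budget, this bound is smallest when each example is labeled once. In their experiments single labels remained best for much worse workers.

Two questions were left open. Comparing upper bounds does not tell us which design has the smaller error, so is labeling once really optimal? And does the threshold on worker quality belong to the problem or to the analysis? Matching minimax rates cannot answer either question, because the factor of three at stake disappears into their constants.

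\textbf{We answer both questions} with exact constants for linear classifiers through the origin with Gaussian features. The worker population and the prior on the classifier are known, while individual workers are not. Results are asymptotic in the budget $N$, and no example or worker takes a constant share of it.

Our main result, Theorem~\ref{thm:main}, concerns large workloads, which is the regime of the synthetic experiments of \citet{khetan}. Here there is no quality threshold above chance. A budget of $(1+\delta)N$ single labels matches every non-adaptive design with $N$ labels, up to an additive $o(1)$ in test error. The dimension, the prior and the population of confusion matrices are arbitrary. The result thus covers sparse or otherwise structured classifiers and any known feature covariance. We also find the exact rate at which single labels replace $r$-fold labels. For symmetric workers the theorem extends to sequential rules, such as calling a third worker when the first two disagree.

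The threshold is real when each worker labels only a bounded number of examples (Theorem~\ref{thm:bounded}). A weak model cannot grade such workers, whereas their peers can. Take the uniform prior and a population in which some workers make both kinds of mistake. Single labels beat fully redundant designs once the budget per dimension is large. When it is small and workers are symmetric and no worse than chance, single labels win for every population of mean accuracy above $5/6$, and can lose below $5/6$. For such priors and populations, a message-passing version of MBEM approaches the optimal error in polynomial time as workloads grow (Theorem~\ref{thm:alg}).

The proofs reduce each design to one curve, which measures what its labels are worth to a model of given quality. The central step is an inequality showing that this worth is strictly subadditive over workers, for arbitrary asymmetric confusion matrices. Our setting is narrower than the general VC classes of \citet{khetan}. Some restriction is necessary: Section~\ref{sec:examples} shows that the main theorem fails for other feature distributions.

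\section{Related Work}

Classical crowdsourcing theory asks how to recover the labels of a fixed set of items under the model of \citet{dawid}. It provides order-optimal budgets \citep{karger}, guarantees for spectrally initialized EM \citep{zhang}, exact error exponents \citep{gao}, and conditions under which belief propagation is optimal \citep{ok}. Items have no features in these works, so a label on one item says nothing about the class of another.

The trade-off between relabeling and new examples was studied by \citet{sheng} and \citet{lin}, who found that it depends on the noise level and on the learner. \citet{wei} and \citet{cheng} ask whether repeated labels should be aggregated before training. The closest results to ours are those of \citet{khetan}, described above, and of \citet{dorner}. The latter prove that, for large budgets, single labels beat majority votes for deciding which of two given classifiers is better. We treat training, and allow the redundant design to use its labels optimally.

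Exact learning curves for linear classifiers originate in statistical physics \citep{opper}. \citet{barbier} proved them for product priors and conditionally independent responses, and \citet{chen} for multi-layer models. For known workers, fixed redundancy and a product prior, these formulas give the error of each design, but they do not say which design is better. We need a version for dependent responses and arbitrary priors, which we prove in Appendix~\ref{app:formula}. That proof follows the adaptive interpolation method \citep{macris,barbier} and the Hamilton--Jacobi approach \citep{mourrat,chen}, with a covariance estimate from stochastic localization \citep{eldan}. Our algorithm is a form of generalized approximate message passing \citep{rangan}, and its analysis uses \citet{berthier}.

Subadditivity of information measures is a familiar tool in reconstruction problems. See \citet{kulske} for symmetrized relative entropy and \citet{abbe} for $\chi^2$-information. Lemma~\ref{lem:sub} is a statement of this kind for the measure that governs test error. It needs no symmetry of the channels.

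\section{Problem Formulation}

Examples $X_i\sim N(0,I_d)$ are independent. The true labels are $Y_i=\sign(w\cdot X_i)\in\{\pm1\}$, where $w$ is drawn from a prior $\mu$ on the unit sphere of $\R^d$. Any known covariance reduces to this case by whitening, which only changes the prior.

Worker $a$ has a confusion matrix $\Pi^{(a)}$, and these matrices are drawn independently from a fixed population $\nu$. Given the matrices and the true labels, all answers are independent, and worker $a$ reports $z$ on an example of class $y$ with probability $\Pi^{(a)}_{yz}$. A worker's \emph{skill} is $\theta=\Pi_{++}+\Pi_{--}-1$, and her \emph{accuracy} is $(1+\theta)/2$. We always assume $\bar\theta:=\E_\nu\theta>0$. We call $\nu$ \emph{symmetric} if $\Pi_{++}=\Pi_{--}$ almost surely. We call it \emph{non-degenerate} if, with positive probability, all four entries of $\Pi$ are positive.

A \emph{non-adaptive design} $G$ is a simple bipartite graph between $n$ examples and $m$ workers, without isolated vertices, fixed before the features are seen. Each edge yields one label, and $Z$ denotes all the labels. The \emph{budget} is the number of edges. The degree of an example is its \emph{redundancy}, and the degree of a worker is her \emph{workload}. A design is \emph{singly-labeled} if all redundancies equal one.

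A \emph{sequential design} is such a graph with redundancies bounded by a constant and an ordering of the edges at each example. The labels of an example are requested in that order. After each one, a fixed rule decides from that example's labels so far whether to stop. The budget is the expected number of labels requested.

We consider sequences of designs as $N\to\infty$, and \emph{assume throughout that all degrees are $o(N)$}, uniformly. We suppress integer rounding. A \emph{probe} is a new example labeled once by a new worker. The design $G^{+\delta}$ consists of $G$ and $\delta N$ probes, so it is singly-labeled whenever $G$ is.

The learner knows $\mu$, $\nu$ and $G$, and sees the features and $Z$. We write $R(G)$ for the smallest probability, over all learners, of misclassifying a new example. The \emph{uniform model with ratio $\alpha$} is the case where $\mu$ is uniform and $N/d\to\alpha\in(0,\infty)$.

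\section{Algorithm}

We first quantify what a label is worth to a partly trained model. The same quantity drives the algorithm and the comparison of designs.

\subsection{The value of a noisy label}

A model of quality $q\in[0,1)$ is represented by independent scores $B_i\sim N(0,q)$ with
\begin{equation}\label{eq:scalar}
Y_i=\sign\big(B_i+\sqrt{1-q}\,U_i\big),
\end{equation}
where the $U_i$ are independent standard normals. Its error is $e(q):=\pi^{-1}\arccos\sqrt q$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\lambda=2\Phi-1$. For $u\in[-1,1]$ define
\[
j(t,u):=\frac{4\varphi(t)^2u^2}{1-\lambda(t)^2u^2},\qquad
\gamma_q(u):=\E_{t\sim N(0,\,q/(1-q))}\,j(t,u).
\]
Run a design $G$ on the labels \eqref{eq:scalar}. Its \emph{value curve} is
\begin{equation}\label{eq:curve}
\Gamma_G(q):=\frac1N\sum_{i=1}^n\E\,\gamma_q(M_i),\qquad M_i:=\E[Y_i\mid Z,B_{-i}].
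\end{equation}
Here $B_{-i}$ omits the $i$th score. Thus $M_i$ is the crowd's verdict on example $i$ after the model has been used to grade the workers on the other examples.

Let $L_v(z\mid h)$ be the probability that $Z=z$ when $Y=\sign(h+\sqrt v\,U)$. Put $t_i=B_i/\sqrt{1-q}$. As a function of $B_i$, the likelihood $L_{1-q}(Z\mid B)$ is proportional to $1+\lambda(t_i)M_i$, so
\begin{equation}\label{eq:score}
\partial_i\log L_{1-q}(Z\mid B)=\frac{2\varphi(t_i)M_i}{\sqrt{1-q}\,\big(1+\lambda(t_i)M_i\big)}.
\end{equation}
The joint law of $B_i$ and $(Z,B_{-i})$ has density $1+\lambda(t_i)M_i$ with respect to the product of their marginals. Averaging over the sign of $t_i$ therefore gives
\begin{equation}\label{eq:fisher}
\E\,|\nabla\log L_{1-q}(Z\mid B)|^2=\frac{N\,\Gamma_G(q)}{1-q}.
\end{equation}

\subsection{Estimating workers from the model}

In a singly-labeled design, let $i\sim l$ mean that $i\ne l$ and the two examples have the same worker. Given scores $h$ of quality $q$, set $p_l(\pm1)=\Phi(\pm h_l/\sqrt{1-q})$. Bayes' rule gives
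\begin{equation}\label{eq:loo}
\wt\Pi\;\propto\;\int \Pi\,\prod_{l\sim i}\Big(\sum_y p_l(y)\Pi_{yZ_l}\Big)\,\nu(d\Pi),\qquad
M_i=\frac{\wt\Pi_{+,Z_i}-\wt\Pi_{-,Z_i}}{\wt\Pi_{+,Z_i}+\wt\Pi_{-,Z_i}}.
\end{equation}
As in MBEM, a worker is graded by her agreement with the model. There are two differences. The predictions are soft, and a label is left out of the estimate that determines its own weight.

\subsection{Iterative Algorithm}

Algorithm~\ref{alg} alternates between grading the workers and updating the classifier. It applies to any design made of disjoint copies of one fixed finite non-adaptive design. The value curve $\Gamma$ of such a design does not depend on $N$. The last step removes each example's influence on its own score. Once the scalars $q_t$ and the answer probabilities of one copy are tabulated, a round takes $O(Nd)$ operations.

\begin{algorithm}
\caption{Leave-one-out model bootstrapping}\label{alg}
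\begin{algorithmic}
\STATE \textbf{Input:} features $X\in\R^{n\times d}$, labels $Z$, ratio $\alpha$, number of rounds $T$
\STATE $\wt w^0\leftarrow0$, \ $h^0\leftarrow0$, \ $q_0\leftarrow0$
\FOR{$t=0,\dots,T-1$}
\STATE \textbf{weigh the labels:} $g^t\leftarrow\nabla\log L_{1-q_t}(Z\mid h^t)$, as in \eqref{eq:score} and \eqref{eq:loo}
\STATE \textbf{track model quality:} $\rho_t\leftarrow\alpha\Gamma(q_t)/(1-q_t)$, \ $q_{t+1}\leftarrow\rho_t/(1+\rho_t)$
\STATE \textbf{update the model:} $\wt w^{t+1}\leftarrow(1-q_{t+1})\big(X^\top g^t/d+\rho_t\wt w^t\big)$
\STATE \textbf{score the examples:} $h^{t+1}\leftarrow X\wt w^{t+1}-(1-q_{t+1})g^t$
\ENDFOR
\STATE \textbf{Return} $x\mapsto\sign(\wt w^T\cdot x)$
\end{algorithmic}
\end{algorithm}

\subsection{Performance Guarantees}

Let $M^{[r]}$ be the posterior mean of a uniform sign, given one label from each of $r$ independent workers and given their confusion matrices. Define
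\[
\bar\gamma_r(q):=\E\,\gamma_q(M^{[r]}),\qquad
c_r:=\sup_{0\le q<1}\frac{\bar\gamma_r(q)}{r\,\bar\gamma_1(q)}.
\]

\begin{theorem}[Large workloads]\label{thm:main}
Fix $\nu$ with $\bar\theta>0$, and fix $\delta>0$. Let the dimension $d$ and the prior $\mu$ depend on $N$ in any way. Let $G$ have budget $N$, and let $G_1$ be any singly-labeled design with budget $cN$ that uses $o(N)$ workers. Then
\begin{equation}\label{eq:main}
R(G_1^{+\delta})\le R(G)+o(1)
\end{equation}
in each of the following cases, even if the learner using $G$ is told all the confusion matrices.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $G$ is any non-adaptive design and $c=1$.
\item $G$ is non-adaptive with fixed redundancy $r\ge2$, and $c=c_r$.
\item $\nu$ is symmetric, $G$ is any sequential design, and $c=1$.
\end{enumerate}
Moreover, $c_r<1$, and $c_r$ is the best constant in (b). For every $c<c_r$ and all small $\delta$, inequality \eqref{eq:main} fails for some design of redundancy $r$ in some uniform model.
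\end{theorem}

Since the priors are arbitrary, \eqref{eq:main} is uniform in $\mu$ and $d$. By the minimax theorem it also holds for the worst-case expected error over any finite class of unit vectors, of any size.

Write $\Gamma_k$ for the value curve of the singly-labeled design in which every workload is $k$.

\begin{theorem}[Efficient learning]\label{thm:alg}
Consider the uniform model with ratio $\alpha$, and let $\nu$ be non-degenerate.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item On disjoint copies of a fixed finite non-adaptive design, the test error of Algorithm~\ref{alg} after $T\ge1$ rounds converges in probability to $e(q_T)$. As $T$ grows, $q_T$ increases to the smallest solution of $q=\alpha\Gamma(q)$.
\item The equation $q=\alpha\bar\gamma_1(q)$ has a unique solution $q_\infty$. Every non-adaptive design with budget $N$ has $\liminf R(G)\ge e(q_\infty)$. On singly-labeled data with workload $k$, the error of Algorithm~\ref{alg} tends to $e(q_\infty)$ as $N$, then $T$, then $k$ tend to infinity.
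\end{enumerate}
\end{theorem}

Finally we fix the workload $k$. For one worker who labels $k$ independent uniform signs, let
\[
M^{\gold}_k:=\E[Y_1\mid Z_1,\dots,Z_k,Y_2,\dots,Y_k],\qquad
J_k:=\frac1{\sqrt{2\pi}}\,\E\int_\R j(t,M_k^{\gold})\,dt.
\]
This is the situation in which $k-1$ of her answers are checked against the truth at no cost.

\begin{theorem}[Bounded workloads]\label{thm:bounded}
Fix $k$, and consider non-adaptive designs with budget $N$ and workloads at most $k$. Call such a design \emph{redundant} if every example has at least two labels. Let $G_1$ be the singly-labeled design with workload $k$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Suppose $\nu$ is symmetric with mean accuracy at least $0.92$. Then \eqref{eq:main} holds for every redundant $G$, every $\delta>0$, and all dimensions and priors.
\end{enumerate}
Now take the uniform model with ratio $\alpha$ and a non-degenerate $\nu$. Say that \emph{single labels win} if, for some $T$, the limiting error of Algorithm~\ref{alg} on $G_1$ is strictly below $\liminf R(G)$ for every redundant $G$.
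\begin{enumerate}[label=(\alph*),itemsep=0pt,start=2]
\item Single labels win for all large $\alpha$. As $T\to\infty$ and then $\alpha\to\infty$, the limiting error of Algorithm~\ref{alg} is $(1+o(1))/(\pi J_k\alpha)$. No design with workloads at most $k$ has a smaller leading constant.
\item Suppose $\nu$ is symmetric, $\theta\ge0$ almost surely, and the mean accuracy exceeds $5/6$. Then single labels win for all small $\alpha$. Conversely, for every mean accuracy in $(1/2,5/6)$ there are such a population, a value of $k$, and a design of redundancy two with the following property. For all small $\alpha$, its limiting error is strictly below that of every singly-labeled design with workloads at most $k$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

\paragraph{Identical workers.}
Let every worker be symmetric with skill $\theta>0$. This is the case in which \citet{khetan} obtain the accuracy threshold $0.825$. Theorem~\ref{thm:main}(b) shows that in our setting redundancy wastes a constant fraction of the budget at every accuracy above $1/2$. Since $\gamma_0(u)=2u^2/\pi$, evaluating at $q=0$ gives $c_2\ge1/(1+\theta^2)$. Hence no constant below one works for all populations.

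\paragraph{Asymmetric workers and sequential rules.}
Symmetry is needed in Theorem~\ref{thm:main}(c). Suppose every worker is always right on negative examples and is right half the time on positive ones. One label gives a posterior mean $M$ with $\E M^2=1/3$. Now request a second label exactly when the first is negative. This costs $7/4$ labels on average and gives $\E M^2=3/5$, which is $12/35>1/3$ per label. The value curves are continuous, so by Lemma~\ref{lem:unif} this rule, with a few probes, beats single labels in the uniform model for small $\alpha$.

\paragraph{Non-Gaussian features.}
Let $X$ be uniform on the $d$ coordinate vectors. Let the coordinates of $w$ have independent signs, each positive with probability $0.1$. Let all workers be symmetric with accuracy $0.8$, and let $N=\alpha d$. One label on a point never changes the Bayes prediction there. Two labels reduce its error by $0.1\cdot0.8^2-0.9\cdot0.2^2=0.028$. As $d\to\infty$, redundancy two therefore improves on the baseline error $0.1$ by at least $0.028(1-e^{-\alpha/2})$. Single labels help only on points drawn at least twice, and improve on it by at most $0.05\alpha^2$. So for small $\alpha$ the conclusion of Theorem~\ref{thm:main}(a) fails.

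\section{Conclusion}

For Gaussian halfspaces and large workloads, labeling once is asymptotically optimal among non-adaptive designs, for every prior and every crowd that is better than chance on average. A quality threshold appears when workloads are bounded. We determined it at small budgets in the uniform model. For symmetric workers no worse than chance, we have only shown that the threshold valid at all budgets lies between $5/6$ and $0.92$. Its exact value is open, as are extensions to several classes, to nonlinear models, and to designs that look at the features.

\begin{thebibliography}{99}\small
\bibitem[Abbe and Boix-Adser\`a(2019)]{abbe} E.~Abbe and E.~Boix-Adser\`a. Subadditivity beyond trees and the chi-squared mutual information. \emph{ISIT}, 2019.
\bibitem[Barbier et al.(2019)]{barbier} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019. arXiv:1708.03395.
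\bibitem[Barbier and Macris(2019)]{macris} J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields}, 2019.
\bibitem[Berthier et al.(2020)]{berthier} R.~Berthier, A.~Montanari and P.-M.~Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Information and Inference}, 2020. arXiv:1708.03950.
\bibitem[Chen and Xia(2021)]{chen} H.-B.~Chen and J.~Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615.
\bibitem[Cheng et al.(2022)]{cheng} C.~Cheng, H.~Asi and J.~Duchi. How many labelers do you have? A closer look at gold-standard labels. Preprint, 2022.
\bibitem[Dawid and Skene(1979)]{dawid} A.~P.~Dawid and A.~M.~Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 1979.
\bibitem[Dorner and Hardt(2024)]{dorner} F.~E.~Dorner and M.~Hardt. Don't label twice: quantity beats quality when comparing binary classifiers on a budget. \emph{ICML}, 2024.
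\bibitem[Eldan(2020)]{eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.
\bibitem[Gao et al.(2016)]{gao} C.~Gao, Y.~Lu and D.~Zhou. Exact exponent in optimal rates for crowdsourcing. \emph{ICML}, 2016.
\bibitem[Karger et al.(2014)]{karger} D.~Karger, S.~Oh and D.~Shah. Budget-optimal task allocation for reliable crowdsourcing systems. \emph{Operations Research}, 2014.
\bibitem[Khetan et al.(2018)]{khetan} A.~Khetan, Z.~C.~Lipton and A.~Anandkumar. Learning from noisy singly-labeled data. \emph{ICLR}, 2018. arXiv:1712.04577.
\bibitem[K\"ulske and Formentin(2009)]{kulske} C.~K\"ulske and M.~Formentin. A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton--Watson trees. \emph{Electron. Commun. Probab.}, 2009.
\bibitem[Lin et al.(2014)]{lin} C.~H.~Lin, Mausam and D.~S.~Weld. To re(label), or not to re(label). \emph{HCOMP}, 2014.
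\bibitem[Mourrat(2021)]{mourrat} J.-C.~Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue}, 2021.
\bibitem[Ok et al.(2016)]{ok} J.~Ok, S.~Oh, J.~Shin and Y.~Yi. Optimal inference in crowdsourced classification via belief propagation. arXiv:1602.03619.
\bibitem[Opper and Haussler(1991)]{opper} M.~Opper and D.~Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. \emph{Phys. Rev. Lett.}, 1991.
\bibitem[P\'olya(1949)]{polya} G.~P\'olya. Remarks on computing the probability integral in one and two dimensions. \emph{First Berkeley Symposium}, 1949.
\bibitem[Rangan(2011)]{rangan} S.~Rangan. Generalized approximate message passing for estimation with random linear mixing. \emph{ISIT}, 2011.
\bibitem[Sheng et al.(2008)]{sheng} V.~S.~Sheng, F.~Provost and P.~G.~Ipeirotis. Get another label? Improving data quality and data mining using multiple, noisy labelers. \emph{KDD}, 2008.
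\bibitem[Wei et al.(2023)]{wei} J.~Wei, Z.~Zhu, T.~Luo, E.~Amid, A.~Kumar and Y.~Liu. To aggregate or not? Learning with separate noisy labels. \emph{KDD}, 2023.
\bibitem[Zhang et al.(2014)]{zhang} Y.~Zhang, X.~Chen, D.~Zhou and M.~I.~Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. \emph{NIPS}, 2014.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{thm:main}}

We state four lemmas, deduce the theorem, and then prove the lemmas. Logarithms are natural, and $|\cdot|$ is the Euclidean or Frobenius norm.

We begin with some properties of $\gamma_q$. It is even and convex in $u$, being a power series in $u^2$ with positive coefficients. Also
\[
j(t,u)=\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)}\cdot\frac{u^2(1-\lambda(t)^2)}{1-\lambda(t)^2u^2}.
\]
The first factor is even and log-concave, because $(\log\Phi)''>-1$. So both factors are nonincreasing in $|t|$. It follows that $\gamma_q(u)$ is nonincreasing in $q$, and $\gamma_q(u)\le\gamma_0(u)=2u^2/\pi$. Since $j(\cdot,1)$ is bounded and integrable, the function
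\begin{equation}\label{eq:tilde}
\tilde\gamma_q(u):=\frac{\gamma_q(u)}{\sqrt{1-q}}=\frac1{\sqrt{2\pi q}}\int_\R j(t,u)\,e^{-t^2(1-q)/(2q)}\,dt
\end{equation}
extends continuously to $(q,u)\in[0,1]\times[-1,1]$.

Let $Y$ be a uniform sign, and take two observations that are independent given $Y$, with posterior means $u$ and $v$. Their joint law has density $1+uv$ with respect to the product of their marginals. Their joint posterior mean is $u\oplus v:=(u+v)/(1+uv)$, which we set to $0$ if $uv=-1$. The first lemma therefore says that two observations are worth less together than apart.

\begin{lemma}\label{lem:sub}
Let $q\in[0,1]$, and let $u,v$ be independent mean-zero random variables in $[-1,1]$. Then
\[
\E\big[(1+uv)\,\tilde\gamma_q(u\oplus v)\big]\le\E\tilde\gamma_q(u)+\E\tilde\gamma_q(v).
\]
The inequality is strict unless $u$ or $v$ vanishes almost surely. If $v$ has a symmetric law, the non-strict inequality also holds for every constant $u\in[-1,1]$.
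\end{lemma}

The second lemma shows that probes can replace a small amount of side information. Write $R[D]$ for the Bayes error given data $D$.

\begin{lemma}\label{lem:probe}
Suppose $(D,T)$ is independent of $\ell$ probes given $w$. Then
\[
R[D,\text{probes}]\le R[D,T]+\bar\theta^{-1}\sqrt{I(T;w\mid D)/(2\ell)}.
\]
\end{lemma}

The last two lemmas turn value curves into errors. Call a sequence of channels from $Y$ to $Z$ \emph{local} if there is a constant $K\ge2$ such that:
\begin{itemize}[itemsep=0pt]
\item $n\le KN$, and $Z$ consists of at most $KN$ blocks that are independent given $Y$;
\item each block takes at most $K$ values and depends on at most $K$ coordinates of $Y$;
\item each coordinate of $Y$ affects $o(N)$ blocks, uniformly.
\end{itemize}
The quantities $R(G)$ and $\Gamma_G$ and the extension $G^{+\delta}$ make sense for any local channel $G$. Curves are always normalized by $N$. Given the confusion matrices, a non-adaptive design is local with one block per label, and a sequential design is local with one block per example. A non-adaptive design with bounded workloads is local without any conditioning, with one block per worker.

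\begin{lemma}\label{lem:comp}
Let $G,G'$ be local, with $\int_0^1(\Gamma_G-\Gamma_{G'})_+\,dq\to0$. Then $R(G'^{+\delta})\le R(G)+o(1)$ for every $\delta>0$ and all dimensions and priors.
\end{lemma}

\begin{lemma}\label{lem:unif}
Consider the uniform model with ratio $\alpha$. Let $G$ be local, let $\bar\Gamma$ be continuous on $[0,1)$, and let $q'\in[0,1)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\int_0^1(\Gamma_G-\bar\Gamma)_+\to0$ and $\alpha\bar\Gamma(q)<q$ for all $q>q'$, then $\liminf R(G)\ge e(q')$.
\item If $\int_0^1(\bar\Gamma-\Gamma_G)_+\to0$ and $\alpha\bar\Gamma(q)>q$ for all $q<q'$, then $\limsup R(G^{+\delta})\le e(q')$ for every $\delta>0$.
\end{enumerate}
\end{lemma}

\paragraph{Comparing the curves.}
Let $\Pi$ denote all the confusion matrices, and let $\Gamma^\Pi_G$ be the value curve when $\Pi$ is fixed and known. Let $k_a$ be the degree of worker $a$, and let $\beta_a(q)\in[0,1]$ be the value of $\E\gamma_q(M^{[1]})$ given $\Pi^{(a)}$.

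For non-adaptive $G$, repeated use of Lemma~\ref{lem:sub} gives
\begin{equation}\label{eq:known}
\Gamma_G^\Pi(q)\le\frac1N\sum_ak_a\beta_a(q),
\end{equation}
with equality for singly-labeled designs. For budget $N$, the right side has mean $\bar\gamma_1(q)$ and variance at most $\sum_ak_a^2/N^2=o(1)$. In the same way $\Gamma^\Pi_{G_1}(q)\to c\,\bar\gamma_1(q)$ in $L^2$, uniformly in $q$.

In case (b), $\Gamma^\Pi_G(q)$ has mean $\bar\gamma_r(q)/r\le c_r\bar\gamma_1(q)$. Changing $\Pi^{(a)}$ changes it by at most $k_a/N$, so its variance is $o(1)$ by the Efron--Stein inequality.

In case (c), fix $\Pi$ and let $u$ be the current posterior mean of an example. Apply the last claim of Lemma~\ref{lem:sub} with $v=\pm\theta_a$. It shows that requesting a label from worker $a$ raises the conditional expectation of $\gamma_q(u)$ by at most $\beta_a(q)$. Hence
\[
\Gamma^\Pi_G(q)\le\frac1N\sum_{(i,a)\in G}\PP\big[(i,a)\text{ is requested}\mid\Pi\big]\,\beta_a(q).
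\]
Whether $(i,a)$ is requested depends only on other workers, so the right side has mean $\bar\gamma_1(q)$. Changing $\Pi^{(a)}$ changes it by $O(k_a/N)$, and $\sum_ak_a=O(N)$. Its variance is again $o(1)$.

In all three cases, therefore, $\int_0^1(\Gamma^\Pi_G-\Gamma^\Pi_{G_1})_+\to0$ in probability.

\paragraph{Comparing the errors.}
Choose sets of values of $\Pi$, with probability tending to one, on which this integral tends to zero uniformly. Lemma~\ref{lem:comp} applies to every sequence chosen from these sets, and so holds uniformly on them. Averaging over $\Pi$ gives $R(G_1^{+\delta/2})\le R(G)+o(1)$ when both learners know $\Pi$.

Let $D$ be the data of $G_1^{+\delta/2}$. Given the true labels, the numbers of positive answers in the two classes are sufficient for a worker's matrix. If $G_1$ has $m=o(N)$ workers, then
\begin{equation}\label{eq:cheap}
I(\Pi;w\mid D)\le I(\Pi;w,D)=I(\Pi;Z\mid Y)\le2\sum_a\log(k_a+1)\le2m\log(1+N/m)=o(N).
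\end{equation}
By Lemma~\ref{lem:probe}, the other $\delta N/2$ probes replace knowledge of $\Pi$ at cost $o(1)$. This proves \eqref{eq:main}.

\paragraph{The constant $c_r$.}
Since $\bar\theta>0$, the variable $M^{[1]}$ does not vanish almost surely. By \eqref{eq:tilde} the ratio $\bar\gamma_r/(r\bar\gamma_1)$ extends continuously to $[0,1]$. By Lemma~\ref{lem:sub} it is below one at every point. Thus $c_r<1$.

Let $c<c_r$. For small $\delta$ we can choose $q_0\in(0,1)$ and $\alpha$ with
\[
(c+\delta)\,\bar\gamma_1(q_0)<q_0/\alpha<(1-r\delta)\,\bar\gamma_r(q_0)/r.
\]
The two outer curves are continuous and nonincreasing. So they meet the line $q/\alpha$ at unique points $q_-<q_0<q_+$. Let $G$ consist of a design of redundancy $r$ with budget $(1-r\delta)N$ and $o(N)$ workers, together with $\delta N$ examples that are each labeled by $r$ new workers. The latter part contains $\delta N$ probes. Conditioning on $\Pi$ as above, Lemma~\ref{lem:unif}(i) gives $\liminf R(G_1^{+\delta})\ge e(q_-)$. Lemma~\ref{lem:unif}(ii), followed by \eqref{eq:cheap} and Lemma~\ref{lem:probe}, gives $\limsup R(G)\le e(q_+)<e(q_-)$. \qed

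\subsection{Proof of Lemma \ref{lem:sub}}

For $l\in[0,1)$ define
\[
a_l(u)=\frac{\artanh(lu)}{l},\qquad f_l(u)=u\,a_l(u),\qquad k_l(u)=\frac{u^2}{1-l^2u^2},
\]
with $a_0(u)=u$. For $q>0$, the substitution $l=\lambda(t)$ in \eqref{eq:tilde} shows that $\tilde\gamma_q(u)$ is a positive multiple of
\[
\int_0^1\exp\Big(-\frac{\lambda^{-1}(l)^2}{2q}\Big)\,k_l(u)\,dl.
\]
The weight decreases continuously from $1$ to $0$, and $\int_0^lk_{l'}(u)\,dl'=l\,f_l(u)$. Hence $\tilde\gamma_q$ is a positive mixture of the functions $f_l$ with $0<l<1$. Also $\tilde\gamma_0=(2/\pi)f_0$. It suffices to prove the lemma for each $f_l$, and we drop the subscript.

Put $c=(1-l^2)uv$. We claim that for all $u,v\in[-1,1]$,
\begin{equation}\label{eq:point}
(u+v)\big[a(u)+a(v)-a(u\oplus v)\big]\ge c\,\big[k(u)+k(v)\big],
\end{equation}
with strict inequality when $uv<0$. This is immediate if $uv\in\{0,-1\}$. Otherwise let $A=(1+lu)(1+lv)$ and $B=(1-lu)(1-lv)$. Then
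\[
A-B=2l(u+v),\qquad \frac{1+l(u\oplus v)}{1-l(u\oplus v)}=\frac{A+c}{B+c}.
\]
So the left side of \eqref{eq:point} equals
\begin{equation}\label{eq:int}
\frac{u+v}{2l}\log\frac{A(B+c)}{B(A+c)}=\int_0^c\frac{(u+v)^2\,dt}{(A+t)(B+t)}.
\end{equation}
The integral expression remains valid at $l=0$ by continuity.

\emph{Case $uv<0$.} For $t\in[c,0]$, the integrand is $k\big((u+v)/(1+l^2uv+t)\big)$, and $1+l^2uv+t\ge1+uv$. Since $u$ and $v$ have opposite signs, $|u\oplus v|\le\max(|u|,|v|)$. The integrand is thus at most $\max(k(u),k(v))<k(u)+k(v)$. As $c<0$, this gives \eqref{eq:point} strictly.

\emph{Case $uv>0$.} Let $E=1+l^2uv$ and $S=u^2(1-l^2v^2)+v^2(1-l^2u^2)$. Then
\[
(u+v)^2=S+2uvE,\qquad AB=(1-l^2u^2)(1-l^2v^2),\qquad k(u)+k(v)=\frac{S}{AB}.
\]
The logarithmic mean of two positive numbers is at most their arithmetic mean. Applied to $A(B+c)$ and $B(A+c)$, this shows that \eqref{eq:int} is at least
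\[
c\,\frac{S+2uvE}{AB+cE}.
\]
This is at least $cS/(AB)$ exactly when $2AB\ge(1-l^2)S$. That inequality holds because $(1-l^2)u^2\le1-l^2u^2$, and likewise for $v$. The claim follows.

Let $b(u)=a(u)-(1-l^2)u\,k(u)$, which is bounded and odd. Since $(1+uv)f(u\oplus v)=(u+v)a(u\oplus v)$, we can rewrite \eqref{eq:point} as
\[
(1+uv)f(u\oplus v)\le f(u)+f(v)+u\,b(v)+v\,b(u).
\]
The last two terms have mean zero if $u,v$ are independent and centered. They also have mean zero if $u$ is constant and $v$ is symmetric. Finally, if $u,v$ are independent, centered and not almost surely zero, then $uv<0$ with positive probability. This gives strictness. \qed

\subsection{Proof of Lemma \ref{lem:probe}}

Let $(X_i,Z_i)$ be the $i$th probe, and let $D_i$ consist of $D$ and the earlier probes. By the chain rule and data processing,
\[
\sum_{i\le\ell}I(T;Z_i\mid D_i,X_i)\le I(T;w\mid D).
\]
Choose $i$ whose term is at most the average. Put $p=\E[Y_i\mid D_i,X_i]$ and $p'=\E[Y_i\mid D_i,T,X_i]$. The worker is new, so the corresponding conditional means of $Z_i$ differ by $\bar\theta(p-p')$. Pinsker's inequality gives $\bar\theta\,\E|p-p'|\le\sqrt{2I(T;w\mid D)/\ell}$. Now $R[D_i]=(1-\E|p|)/2$ and $R[D_i,T]=(1-\E|p'|)/2$. Since more data never increases the Bayes error, the lemma follows. \qed

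\subsection{Proof of Lemmas \ref{lem:comp} and \ref{lem:unif}}\label{app:formula}

Fix a local channel $G$. The symbol $\omega$ denotes a finite nondecreasing function with $\omega(0+)=0$. It depends only on $K$ and may change from line to line.

Suppose two outputs $Z,Z'$ are coupled so that each block differs with probability at most $\kappa$. Fano's inequality, applied block by block, gives $H(Z\mid Z')+H(Z'\mid Z)\le N\omega(\kappa)$. Comparing with $\log\PP(Z,Z'\mid D)$, we obtain for any $D$
\begin{equation}\label{eq:couple}
\E\big|\log\PP(Z\mid D)-\log\PP(Z'\mid D)\big|\le N\omega(\kappa).
\end{equation}

\paragraph{Step 1: an interpolating model.}
Let $p=(x,y,s)$ have nonnegative coordinates with $x+y\le1$. Let $A\in\R^{n\times d}$ have i.i.d.\ $N(0,x)$ entries, and let $B\in\R^n$ have i.i.d.\ $N(0,y)$ entries. With independent standard normal vectors $U$ and $\xi$, set
\[
C=s\sqrt N\,w+\sqrt s\,\xi,\qquad Y=\sign\big(Aw+B+\sqrt{1-x-y}\,U\big).
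\]
We observe $(Z,A,B,C)$, where $Z$ is generated from $Y$. The point $(1,0,0)$ is the original problem. Take as reference measure the counting measure for $Z$ and centered Gaussians with variances $x,y,s$ for $A,B,C$. The density of the observations is then
\[
\Xi=\int L_{1-x-y}(Z\mid Aw'+B)\,\exp\big(\sqrt N\,C\cdot w'-sN/2\big)\,\mu(dw').
\]
Put $f(p)=N^{-1}\log\Xi$ and $F(p)=\E f(p)$. Let $N\Lambda_N(s)$ be the relative entropy of the law of $C$ with respect to $N(0,sI_d)$, and let $\Psi_N(y)=F(0,y,0)$. Then
\[
F(p)=\Lambda_N(s)-H(Z\mid A,B,C)/N,\qquad F(0,y,s)=\Psi_N(y)+\Lambda_N(s).
\]

Suppose $x+y<1$. Since $|w'|=1$, the density $\Xi$ solves the backward heat equation in each of the pairs $(x,A)$, $(y,B)$ and $(s,C)$. For each attainable $z$, the function $L_v(z\mid h)$ has a Gaussian lower bound in $h$. Its derivatives are $L_v$ times conditional means of polynomials in $U$. So all derivatives of $\Xi\log\Xi$ grow at most exponentially, $F$ is smooth, and we may differentiate under the Gaussian integral. Write $\langle\cdot\rangle$ for the posterior mean, and put $\eta=U/\sqrt{1-x-y}$. The gradients of $\log\Xi$ in $A,B,C$ are $\langle\eta w^\top\rangle$, $\langle\eta\rangle$ and $\sqrt N\langle w\rangle$. Hence
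\begin{equation}\label{eq:derivs}
\partial_xF=\frac{\E|\langle\eta w^\top\rangle|^2}{2N},\qquad
\partial_yF=\frac{\E|\langle\eta\rangle|^2}{2N},\qquad
\partial_sF=\frac{\E|\langle w\rangle|^2}{2}.
\end{equation}
The last formula also holds when $x+y=1$.

For $p\le p'$ coordinatewise, couple the two models by realizing $A$, $B$ and the noise in $C$ as Brownian motions, with the same $w$, $Y$ and $Z$. The observations at $p$ are then a degraded version of those at $p'$. Also $\eta$ at $p$ is the conditional mean of $\eta$ at $p'$, given all the variables of the model at $p$. By Jensen's inequality, $\partial_yF$ and $\partial_sF$ are nondecreasing in $y$ and in $s$. In particular $\Psi_N$ and $\Lambda_N$ are convex, and by \eqref{eq:fisher},
\begin{equation}\label{eq:psi}
\Psi_N'(q)=\frac{\Gamma_G(q)}{2(1-q)},\qquad 0\le\Lambda_N'\le\frac12.
\end{equation}

We also need two continuity estimates. If two models with the same $s$ use the same standardized Gaussians, then each $Y_i$ differs between them with probability at most $\omega(|p-p'|)$. By \eqref{eq:couple} and the bound on $\partial_sF$, we get $|F(p)-F(p')|\le\omega(|p-p'|)$ for all $p,p'$. Next, under the Brownian coupling, $\E[\Xi_p/\Xi_{p'}]\le1$. So the negative part of $\log(\Xi_{p'}/\Xi_p)$ has mean at most $1/e$, and
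\begin{equation}\label{eq:cont}
\E|f(p')-f(p)|\le\omega(|p-p'|)+1/N\qquad(p\le p').
\end{equation}
Since $\E|f(0)|=H(Z)/N\le K\log K$, this also bounds $\E|f(p)|$ on compact sets.

\paragraph{Step 2: splitting the prior.}
Let $\mathcal D(p)=\E|f(p)-F(p)|$. Call a sequence of priors \emph{concentrated} for $G$ if $\mathcal D(p)\to0$ for every $p$. By \eqref{eq:cont}, applied through the coordinatewise minimum of two points, it suffices to check this on a countable dense set $p_1,p_2,\dots$.

We first show that for any priors and any fixed $p$,
\begin{equation}\label{eq:givenw}
\E\big|f(p)-\E[f(p)\mid w]\big|\to0.
\end{equation}
Replace each block independently, with probability $\kappa$, by a uniform value. By \eqref{eq:couple} this changes $f$ by at most $\omega(\kappa)$ in $L^1$. All block probabilities are now at least $\kappa/K$. Condition on $w$, and suppose $Y_i$ affects $r_i$ blocks. Resampling $(A_i,B_i,U_i)$ changes at most $r_i$ blocks of $Z$, and it changes the law of one label inside $L$. So it changes $\log\Xi$ by at most $2r_i\log(K/\kappa)$. Resampling the private randomness of one block changes $\log\Xi$ by at most $\log(K/\kappa)$. Finally, $\log\Xi$ is $\sqrt{sN}$-Lipschitz in $\xi$. The Efron--Stein and Gaussian Poincar\'e inequalities give
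\[
\Var(\log\Xi\mid w)\le\log^2(K/\kappa)\Big(4\sum_ir_i^2+KN\Big)+sN=o(N^2).
\]
Letting $N\to\infty$ and then $\kappa\to0$ proves \eqref{eq:givenw}. For the uniform prior, $\E[f(p)\mid w]$ is constant by rotation invariance. So the uniform prior is concentrated.

For a general prior, let $T=T(w)$ record the numbers $\E[f(p_i)\mid w]$ for $i\le\ell$, rounded to multiples of $1/\ell$. They have bounded first moments, so $H(T)$ is bounded for fixed $\ell$. Let $\ell\to\infty$ slowly enough that $H(T)=o(N)$. Replacing $\mu$ by $\mu(\cdot\mid T)$ multiplies $\Xi$ by $\PP(T\mid Z,A,B,C)/\PP(T)$. This changes $f$ by at most $2H(T)/N$ in $L^1$. Let $\mathcal D^T$ denote $\mathcal D$ for the conditional prior. By \eqref{eq:givenw}, $\E\,\mathcal D^T(p_i)\to0$ for every $i$. Apply Markov's inequality to $\sum_i2^{-i}\min(1,\mathcal D^T(p_i))$. We obtain sets of \emph{good} values of $T$, with probability tending to one, such that every sequence of good values gives concentrated priors. By recording the numbers for two channels, we can make one $T$ serve both.

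\medskip
In Steps 3--5 the priors are concentrated. We also assume that $\Psi_N\to\Psi$ uniformly on $[0,1]$ and $\Lambda_N\to\Lambda$ locally uniformly. By equicontinuity this can be arranged along subsequences. Define
\[
\Lambda^*(q)=\sup_{s\ge0}\Big\{\frac{sq}2-\Lambda(s)\Big\},\qquad
P(s)=\max_{q\in[0,1]}\Big\{\Psi(q)-\Lambda^*(q)+\frac{sq}2\Big\}.
\]
Let $q^*$ be the largest maximizer of the upper semicontinuous function $\Psi-\Lambda^*$.

\paragraph{Step 3: the overlap concentrates.}
Let $Q=w\cdot w'$, where $w'$ is a posterior sample. We show that for fixed $x,y$ and $S$,
\begin{equation}\label{eq:overlap}
\int_0^S\Var Q\,ds\to0.
\end{equation}
Run $C$ as a process in $s$. Let $m_s$ and $\Sigma_s$ be the posterior mean and covariance of $w$. It\^o's formula gives, for the innovation Brownian motion $W$,
\[
dm_s=\sqrt N\,\Sigma_s\,dW_s,\qquad df=\tfrac12|m_s|^2ds+N^{-1/2}m_s\cdot dW_s.
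\]
The first equation implies $\int_0^\infty\E|\Sigma_s|^2ds\le1/N$. The posterior variance of $Q$ is $|\Sigma_s|^2+2m_s^\top\Sigma_sm_s\le3|\Sigma_s|$, so its mean has integral tending to zero.

It remains to treat the posterior mean of $Q$, which is $|m_s|^2$. Put $\bar q_s=\E|m_s|^2$. Since $m$ is a martingale in the unit ball, $\E\big||m_t|^2-|m_s|^2\big|\le2\sqrt{\bar q_t-\bar q_s}$ for $t\ge s$. Compare $|m_s|^2$ with $2(f(s+h)-f(s))/h$ using the second equation. This gives
\[
\E\big||m_s|^2-\bar q_s\big|\le4\sqrt{\bar q_{s+h}-\bar q_s}+\frac4{\sqrt{Nh}}+\frac2h\big(\mathcal D(x,y,s)+\mathcal D(x,y,s+h)\big).
\]
The first term has integral at most $4\sqrt{Sh}$. Letting $N\to\infty$ and then $h\to0$ proves \eqref{eq:overlap}.

\paragraph{Step 4: $F(1,0,\bar s)\to P(\bar s)$ for every $\bar s\ge0$.}
Let $\Delta=\partial_xF-2\,\partial_yF\,\partial_sF$. By \eqref{eq:derivs}, $\Delta=\E[(\eta\cdot\eta')(Q-\E Q)]/(2N)$, where $(w',\eta')$ is a joint posterior sample. Fix $\varepsilon\in(0,1/4)$. On $\{x+y\le1-\varepsilon\}$ we have $\E(\eta\cdot\eta')^2\le\E|\eta|^4\le3n^2/\varepsilon^2$, so $|\Delta|\le(K/\varepsilon)\sqrt{\Var Q}$. By \eqref{eq:overlap}, $\Delta\to0$ in $L^1$ on bounded subsets of this region.

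Let $g:[0,\infty)\to[0,1]$ be nondecreasing and $C^1$. It may depend on $N$. Start from $(y_0,s_0)\in(0,\varepsilon)\times(\bar s,\bar s+\varepsilon)$, and for $0\le\tau\le1-2\varepsilon$ solve
\[
x=1-2\varepsilon-\tau,\qquad \dot y=g(\rho),\qquad\dot s=\rho,\qquad\text{where }\rho=2\,\partial_yF(x,y,s).
\]
Along the path, $x+y\le1-\varepsilon$ and $0\le\rho\le K/\varepsilon$. By Step 1 the vector field has nonnegative divergence in $(y,s)$. By Liouville's formula, the flow does not decrease area. Hence the average of $\int|\Delta|\,d\tau$ over starting points tends to zero, and we choose a starting point for which this integral is $o(1)$.

Along the path $dF/d\tau=g(\rho)\rho/2-\Delta$. Extend $\rho$ by zero to $\tau\in[0,1]$. The continuity of $F$ gives
\begin{equation}\label{eq:sumrule}
\Big|F(1,0,\bar s)-\Psi_N\Big(\int_0^1g(\rho)\Big)-\Lambda_N\Big(\bar s+\int_0^1\rho\Big)+\frac12\int_0^1g(\rho)\rho\Big|\le\omega(\varepsilon)+o(1).
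\end{equation}

First take $g\equiv q$. Then $\liminf F(1,0,\bar s)\ge\Psi(q)-\Lambda^*(q)+\bar sq/2-\omega(\varepsilon)$.

Next take $g(\rho)=2\Lambda_N'(\bar s+\rho)$, so that $\Lambda_N(\bar s+\rho)-g\rho/2=\bar sg/2-\Lambda_N^*(g)$. Jensen's inequality for $\Psi_N$ and $\Lambda_N$ in \eqref{eq:sumrule} gives
\[
F(1,0,\bar s)\le\max_q\{\Psi_N(q)-\Lambda_N^*(q)+\bar sq/2\}+\omega(\varepsilon)+o(1).
\]
If $q_N\to q$, then $\liminf\Lambda_N^*(q_N)\ge\Lambda^*(q)$. So the maximum has upper limit at most $P(\bar s)$. Letting $\varepsilon\to0$ completes the step.

\paragraph{Step 5: the test error.}
We show that for every $\delta>0$,
\begin{equation}\label{eq:sandwich}
\limsup R(G^{+\delta})\le e(q^*)\le\liminf R(G).
\end{equation}
It suffices to prove this along some subsequence of any given subsequence. Work at $p=(1,0,s)$. By convexity and Step 4, $\E Q=2\partial_sF\to q(s):=2P'(s)$ for almost every $s>0$. By \eqref{eq:overlap}, along a subsequence, $Q\to q(s)$ in probability for almost every $s$. The number $q(s)$ attains the maximum defining $P(s)$. It is at least $q^*$, and its limit as $s\downarrow0$ maximizes $\Psi-\Lambda^*$. So that limit is $q^*$.

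Fix such an $s$, and write $q=q(s)$ and $\hat m=m_s/|m_s|$. For a new example $X$, let
\[
\psi=\langle\sign(w\cdot X)\rangle,\qquad
\tilde\psi=\E_{\zeta\sim N(0,1)}\sign\big(\sqrt q\,\hat m\cdot X+\sqrt{1-q}\,\zeta\big).
\]
If $m_s=0$, let $\hat m$ be any unit vector. Both $w\cdot m_s$ and $|m_s|^2$ are conditional means of $Q$, so $\sqrt q\,w\cdot\hat m\to q$ in probability. The signs of two standard normals with correlation $c$ have correlation $(2/\pi)\arcsin c$. Therefore $\E\psi^2$, $\E\psi\tilde\psi$ and $\E\tilde\psi^2$ all tend to $(2/\pi)\arcsin q$, and $\E(\psi-\tilde\psi)^2\to0$. The Bayes error $R_s$ given the data and $C$ thus satisfies
\[
R_s=\frac{1-\E|\psi|}2\to\frac{1-\E|\tilde\psi|}2=e(q(s)).
\]
Clearly $R(G)\ge R_s$. Also $I(C;w\mid\text{data})\le I(C;w)\le sN/2$, so Lemma~\ref{lem:probe} gives $R(G^{+\delta})\le R_s+\bar\theta^{-1}\sqrt{s/\delta}$. Letting $s\downarrow0$ proves \eqref{eq:sandwich}.

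\paragraph{Conclusion of Lemma \ref{lem:comp}.}
First suppose the priors are concentrated for both channels. Pass to a subsequence with limits $\Psi_G$, $\Psi_{G'}$ and $\Lambda$. The last depends only on the priors. By \eqref{eq:psi} and the hypothesis, $\Psi_{G'}-\Psi_G$ is nondecreasing. Adding a nondecreasing function cannot decrease the largest maximizer, so $q^*_{G'}\ge q^*_G$. By \eqref{eq:sandwich}, $R(G'^{+\delta/2})\le R(G)+o(1)$.

For general priors, take $T$ from Step 2. The last inequality holds along every sequence of good values of $T$, hence uniformly over them. So it holds on average when both learners are told $T$. Telling $T$ can only decrease $R(G)$. Since $H(T)=o(N)$, Lemma~\ref{lem:probe} lets the other $\delta N/2$ probes replace $T$ for $G'$. \qed

\paragraph{Conclusion of Lemma \ref{lem:unif}.}
Let $\mathcal I(t)=I(w;\sqrt t\,w+\xi)$, so that $\Lambda_N(s)=s/2-\mathcal I(sN)/N$. The Gaussian bound gives $\mathcal I(t)\le\frac d2\log(1+t/d)$. For the reverse bound, write an $N(0,I_d/d)$ vector as $\chi w$, where $\chi$ is its length, and put $O=\sqrt t\,\chi w+\xi$. Since $\mathcal I$ is concave and $\E\chi^2=1$,
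\[
\tfrac d2\log(1+t/d)=I(\chi;O)+\E\,\mathcal I(t\chi^2)\le I(\chi;O\mid w)+\mathcal I(t)\le\tfrac12\log(1+t)+\mathcal I(t).
\]
Hence
\[
\Lambda(s)=\frac s2-\frac{\log(1+\alpha s)}{2\alpha},\qquad
\Lambda^*(q)=-\frac{q+\log(1-q)}{2\alpha}.
\]
By \eqref{eq:psi}, the derivative of $\Psi_N-\Lambda^*$ is $(\alpha\Gamma_G(q)-q)/(2\alpha(1-q))$. In case (i), every subsequential limit of $\Psi_N-\Lambda^*$ is strictly decreasing on $(q',1)$, so $q^*\le q'$. In case (ii), it is strictly increasing on $(0,q')$, so $q^*\ge q'$. The uniform prior is concentrated, and \eqref{eq:sandwich} finishes the proof. \qed

\section{Proof of Theorem \ref{thm:alg}}

We use the following case of Theorem~1 of \citet{berthier}, after transposing and rescaling. Let $W$ be an $n\times d$ standard Gaussian matrix, where $n/d$ has a positive finite limit. Let $c_t$ be constants, and let $g_t:\R^n\to\R^n$ be deterministic and uniformly Lipschitz. Assume that $d^{-1}\E[g_s(\zeta)\cdot g_t(\zeta')]$ has a finite limit whenever the pairs $(\zeta_i,\zeta_i')$ are i.i.d.\ centered Gaussian. Start from $y^0=0$, $v^0=0$, $\sigma_0=0$, and set
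\begin{gather}
y^{t+1}=c_{t+1}\big(W^\top g_t(v^t)/d-b_ty^t\big),\qquad v^{t+1}=Wy^{t+1}-c_{t+1}g_t(v^t),\label{eq:amp}\\
b_t=d^{-1}\,\E\operatorname{div}g_t(\sigma_t\zeta),\qquad\sigma_{t+1}^2=c_{t+1}^2\lim d^{-1}\,\E|g_t(\sigma_t\zeta)|^2,\nonumber
\end{gather}
where $\zeta$ is standard normal. Suppose $\sigma_t>0$ for $t\ge1$. Then $|y^t|\to\sigma_t$ and $\phi_n(v^t)-\E\phi_n(\sigma_t\zeta)\to0$ in probability, for every uniformly pseudo-Lipschitz sequence $\phi_n$. This means that the local Lipschitz constants of $\phi_n$, in the norm $|\cdot|/\sqrt n$, grow at most polynomially, uniformly in $n$.

\paragraph{Part (a).}
Rotate so that $w$ is the first coordinate vector, and write $X=[S\;\;W]$. Then $W$ is independent of $(S,Z)$, on which we condition. Put $c_t=1-q_t$ and
\[
g_t(v)=\nabla\log L_{1-q_t}(Z\mid q_tS+v).
\]
The likelihood factorizes over the copies of the finite design. Since $\nu$ is non-degenerate, each factor is bounded below, and it has bounded derivatives. So $g_t$ has bounded coordinates and is uniformly Lipschitz. The required limits exist almost surely, by the strong law over the copies and continuity in the covariance. They equal the corresponding averages over $(S,Z)$.

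Suppose $\sigma_t^2=q_t(1-q_t)$, as holds for $t=0$. Then $B=q_tS+\sigma_t\zeta$ has variance $q_t$, and $S-B$ is independent of $B$. This is the model \eqref{eq:scalar} with quality $q_t$. Write $g=\nabla\log L_{1-q_t}(Z\mid B)$. By \eqref{eq:fisher}, $\E|g|^2/d\to\rho_t$. Differentiating $\sum_zL_{1-q_t}(z\mid B)=1$ once and twice gives $\E[g\mid B]=0$ and $\E\operatorname{div}g=-\E|g|^2$. Also $(1-q_t)g=\E[S-B\mid Z,B]$. Therefore
\[
b_t\to-\rho_t,\qquad \frac{S\cdot g_t(v^t)}d\to(1-q_t)\rho_t,\qquad \sigma_{t+1}^2=(1-q_{t+1})^2\rho_t=q_{t+1}(1-q_{t+1}).
\]
Here $\rho_t>0$ because $\bar\theta>0$.

We claim that $|\wt w^t-(q_t,y^t)|$ and $|h^t-q_tS-v^t|/\sqrt n$ tend to zero in probability. Assume this at round $t$. The first coordinate of $\wt w^{t+1}$ tends to
\[
(1-q_{t+1})\big((1-q_t)\rho_t+\rho_tq_t\big)=q_{t+1}.
\]
The remaining updates agree with \eqref{eq:amp} up to vanishing errors, including the error from $W$ having $d-1$ columns. These errors stay negligible because $g_t$ is Lipschitz and $\|X\|_{\mathrm{op}}=O(\sqrt d)$ with probability tending to one. The claim follows by induction.

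Thus $\wt w^T\cdot w\to q_T$ and $|\wt w^T|^2\to q_T^2+\sigma_T^2=q_T$, so the error tends to $e(q_T)$. By \eqref{eq:psi} and convexity, the map $q_t\mapsto q_{t+1}$ is continuous and nondecreasing. Its fixed points in $[0,1)$ are the solutions of $q=\alpha\Gamma(q)$. A solution exists because $\Gamma(0)>0$ and $\Gamma(q)=O(\sqrt{1-q})$. Starting from zero, $q_t$ increases to the smallest one.

\paragraph{Part (b).}
The curve $\bar\gamma_1$ is positive, continuous and nonincreasing, and it vanishes as $q\to1$. So $q_\infty$ exists and is unique. The lower bound follows by revealing $\Pi$ and applying \eqref{eq:known} and Lemma~\ref{lem:unif}(i).

For one worker with workload $k$, the count in \eqref{eq:cheap} gives
\[
0\le\frac{H(Z\mid B)-H(Z\mid B,\Pi)}k\le\frac{2\log(k+1)}k.
\]
Both $-H(Z\mid B)/k$ and $-H(Z\mid B,\Pi)/k$ are convex in $q$. By \eqref{eq:psi} their derivatives are $\Gamma_k(q)/(2(1-q))$ and $\bar\gamma_1(q)/(2(1-q))$. Hence $\Gamma_k\to\bar\gamma_1$ locally uniformly on $(0,1)$. Jensen's inequality gives $\Gamma_k\ge\Gamma_1$, which is bounded away from zero near $q=0$. So the smallest solution of $q=\alpha\Gamma_k(q)$ tends to $q_\infty$. \qed

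\section{Proof of Theorem \ref{thm:bounded}}

All designs in this section are local, with one block per worker.

\paragraph{Part (a).}
A redundant design has $n\le N/2$, so $\Gamma_G(q)\le\gamma_q(1)/2$. By Jensen's inequality, $\Gamma_k(q)\ge\gamma_q(\bar\theta)\ge\gamma_q(0.84)$. By Lemma~\ref{lem:comp}, it suffices to show that $\gamma_q(u)/\gamma_q(1)\ge1/2$ for $u=0.84$.

This ratio is the mean of $u^2(1-\lambda(t)^2)/(1-\lambda(t)^2u^2)$ under the density proportional to $j(t,1)e^{-t^2(1-q)/(2q)}$. The integrand decreases in $|t|$, and the law of $|t|$ increases with $q$ in the likelihood-ratio order. So the ratio is smallest in the limit $q\to1$, where it equals
\[
\frac{\E\big[u^2/(1-\lambda(t)^2u^2)\big]}{\E\big[1/(1-\lambda(t)^2)\big]},\qquad t\sim N(0,1/2).
\]
Here $\E\lambda(t)^2=(2/\pi)\arcsin(1/3)>0.216$. By Jensen's inequality the numerator is at least $0.7056/(1-0.216\cdot0.7056)>0.83$. The inequality $1-\lambda(t)^2\ge e^{-2t^2/\pi}$ of \citet{polya} bounds the denominator by $(1-2/\pi)^{-1/2}<1.66$.

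\paragraph{Part (b).}
Put $\Gamma_k^{\gold}(q)=\E\gamma_q(M_k^{\gold})$. We claim that every design with workloads at most $k$ has $\Gamma_G\le\Gamma^{\gold}_k$. We also claim that there is $\kappa=\kappa(\nu,k)>0$ such that every redundant design has
\begin{equation}\label{eq:gap}
\Gamma_G(q)\le\Gamma_k^{\gold}(q)-\kappa\sqrt{1-q}.
\end{equation}

Indeed, $M_i$ is a conditional mean of $\E[Y_i\mid Z,Y_{-i}]$, so by convexity we may replace it by the latter. Given $Y_{-i}$, the answer sheets of the workers who labeled $i$ are conditionally independent observations of the uniform sign $Y_i$. By Lemma~\ref{lem:sub}, their joint value is at most the sum of their separate values. After averaging over $Y_{-i}$, each separate value is at most $\Gamma_k^{\gold}(q)$, again by convexity. This proves the first claim.

Given $Y_{-i}$, each sheet is one of finitely many channels, and each is informative because $\bar\theta>0$. By strictness in Lemma~\ref{lem:sub} and compactness of $[0,1]$, combining any two of them loses at least $3\kappa\sqrt{1-q}$, for some $\kappa>0$. An example with $r_i\ge2$ labels contains at least $r_i/3$ disjoint pairs of sheets. Combining these pairs first proves \eqref{eq:gap}.

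As $q\to1$, we have $\sign B_l=Y_l$ with probability tending to one. So in the singly-labeled design, $M_1-M^{\gold}_k\to0$ in probability. By \eqref{eq:tilde}, both $\Gamma_k(q)/\sqrt{1-q}$ and $\Gamma^{\gold}_k(q)/\sqrt{1-q}$ extend to positive continuous functions on $[0,1]$, with value $J_k$ at $1$. Hence, as $\alpha\to\infty$, every solution of $q=\alpha\Gamma_k(q)$ or of $q=\alpha\Gamma^{\gold}_k(q)$ satisfies
\[
\sqrt{1-q}=\frac{1+o(1)}{\alpha J_k}.
\]
Since $e(q)\sim\sqrt{1-q}/\pi$, Theorem~\ref{thm:alg}(a) and Lemma~\ref{lem:unif}(i) give both claims about the leading constant. Now decrease $\kappa$ so that the right side of \eqref{eq:gap}, divided by $\sqrt{1-q}$, is positive on $[0,1]$. The same argument shows that every redundant design has limiting error at least $(1+o(1))/(\pi(J_k-\kappa)\alpha)$, uniformly over designs. So single labels win for large $\alpha$.

\paragraph{Part (c).}
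Let $\Gamma$ be bounded and continuous with $\Gamma(0)>0$. As $\alpha\to0$, every solution of $q=\alpha\Gamma(q)$ equals $(1+o(1))\,\alpha\Gamma(0)$. By Theorem~\ref{thm:alg}(a) and Lemma~\ref{lem:unif}(i), it therefore suffices to compare curves, or continuous upper bounds on them, at $q=0$. Every singly-labeled design with workloads at most $k$ has curve at most $\Gamma_k$, and $\Gamma_k(0)=2\bar\theta^2/\pi$.

A symmetric worker with $\theta\ge0$ copies the true label with probability $\theta$, and otherwise answers uniformly at random. Reveal which labels are copies, together with $Y_{-i}$. The posterior mean of $Y_i$ is then $\pm1$ if one of its labels is a copy, and $0$ otherwise. So $\E M_i^2\le1-(1-\bar\theta)^{r_i}$ at every $q$. Since $(1-(1-\bar\theta)^r)/r$ is nonincreasing in $r$, every redundant design has
\[
\Gamma_G(q)\le\frac2\pi\,\bar\theta\Big(1-\frac{\bar\theta}2\Big)\qquad\text{for all }q.
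\]
This is below $2\bar\theta^2/\pi$ exactly when $\bar\theta>2/3$, that is, when the mean accuracy exceeds $5/6$.

For the converse, let $0<\bar\theta<2/3$ and take the hammer-spammer population: $\theta=1$ with probability $\bar\theta$, and $\theta=0$ otherwise. It is symmetric and non-degenerate. Consider a group of $L$ workers in which each pair shares $\ell$ examples that no one else labels. Thus $k=(L-1)\ell$. Declare a worker a hammer if she agrees with some other member on all $\ell$ shared examples. A given worker is misclassified with probability at most $(1-\bar\theta)^{L-1}+L2^{-\ell}$.

Let $\wt Y_i$ be the label given to example $i$ by a declared hammer, or $0$ if there is none. At $q=0$,
\[
\E M_i^2\ge2\,\E[Y_i\wt Y_i]-\E\wt Y_i^2,
\]
and the right side tends to $1-(1-\bar\theta)^2$ as $\ell\to\infty$ and then $L\to\infty$. Because $\bar\theta(1-\bar\theta/2)>\bar\theta^2$, we can fix $L$ and $\ell$ so that disjoint copies of this group have $\Gamma(0)>2\bar\theta^2/\pi$. For all small $\alpha$, Algorithm~\ref{alg} on this design then beats every learner on every singly-labeled design with workloads at most $k$. \qed

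\end{document}
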